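# A Phase Transition in Determinizing and Learning Random Non-deterministic Finite Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much residual finite automata (RFAs) save over deterministic finite automata (DFAs) on random targets. A target has $N$ states, one initial state and a fixed alphabet of $\sigma\ge2$ letters. Each transition is present with probability $r/N$ and each state is final with a fixed positive probability, all independently.

For every density $r\neq1$, the minimum DFA has at most $N^{\lfloor\alpha\rfloor+o(1)}$ states with high probability, for an explicit $\alpha=\alpha(\sigma,r)$. If $\alpha$ is not an integer, this exponent is attained with probability bounded away from zero. At $r=1$, with high probability, either almost all states are unreachable, or the minimum DFA has $\exp(N^{\Omega(1)})$ states while the canonical RFA has at most $N^{1+o(1)}$. At every fixed density, with high probability over the target, the canonical RFA can be learned exactly in polynomial time from membership and equivalence queries.

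## 1 Introduction

Query learning is a standard way to obtain a finite-state model of a system that can only be tested. Angluin's algorithm $\mathsf L^*$ [1] identifies a regular language from *membership queries (MQs)* and *equivalence queries (EQs)* in time polynomial in the size of its minimum DFA and the length of the counterexamples. A non-deterministic finite automaton (NFA) can be exponentially smaller, but under cryptographic assumptions no learner is polynomial in that size for all targets [3].

Denis et al. [10] introduced *residual finite automata (RFAs)*, a class of NFAs with a canonical form. Bollig et al. [5] gave the learner $\mathsf{NL}^*$ for them, and Chubachi et al. [8] extended it to symbolic automata. The proved bounds for these learners are still in terms of the minimum deterministic automaton. The evidence in their favor comes from experiments on random non-deterministic targets. Chubachi et al. explain their results by an observation of Denis et al. [11]: the language of a random NFA usually has few prime residual languages, so its canonical RFA is small. This leaves two questions. When is that observation true? And can such targets be learned in time polynomial in their own size?

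A common generator of random NFAs is that of Tabakov and Vardi [14]. Its main parameter is the *density* $r$, the average number of transitions per state and letter. On small instances they found the largest minimum DFAs near $r=1.25$, and this value has since been used to evaluate residual learners [12]. Super-polynomial lower bounds are known for two other models, reversed random DFAs [9] and random DFAs with one added transition [7]. To our knowledge, neither the DFA size nor the RFA size has been determined for independent transitions of constant density.

In this paper, we answer both questions for the version of the Tabakov–Vardi model with independent transitions, one initial state and a fixed alphabet of size $\sigma\ge 2$. Let $\xi$ be the least non-negative solution of $\xi=\exp(r(\xi-1))$, and put
$$\gamma=r\xi,\qquad \alpha=\frac{\log\sigma}{\log(1/\gamma)} .$$
Then $\gamma<1$ for $r\ne1$. For $r=1$ we set $\alpha=\infty$. For $\alpha>1$ we define a property of the neighborhood of the initial state, called *richness*, whose probability is bounded away from zero. The following statements hold with high probability.

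- If $r\neq1$, the minimum DFA has at most $N^{\lfloor\alpha\rfloor+o(1)}$ states (Theorem 2). For rich automata and non-integer $\alpha$, this exponent is exact (Theorem 4).
- If $r=1$, the minimum DFA of a rich automaton has $\exp(N^{\Omega(1)})$ states (Theorem 5). An automaton that is not rich has at most $\log\log N$ reachable states.
- Whenever $\alpha>1$, including $r=1$, the canonical RFA of a rich automaton has at most $N^{1+o(1)}$ states (Theorem 3).
- For every fixed $r$, the canonical RFA is learnable in time polynomial in $N$ and the counterexample length, using NFAs as hypotheses (Corollary 1).

The advantage of residual automata is therefore super-polynomial at exactly one density.

The upper bound for DFAs combines Menger's theorem with a count of disjoint walks that read the same string. The bound for RFAs uses the fact that a supercritical branching process conditioned to die out is subcritical. Our counting of walks follows the tangle-free method for random graphs [6], and we join forward and backward explorations in the manner of Karp [13].

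## 2 Preliminaries

### 2.1 Learning under Minimally Adequate Teacher

Let $L\subseteq\Sigma^*$ be the target language. An MQ asks whether a given string is in $L$. An EQ presents an NFA $\mathcal H$. The answer is "yes" if $L(\mathcal H)=L$, and otherwise an arbitrary string in the symmetric difference. We write $m$ for the maximum length of these counterexamples. In this paper only the target is random. The teacher may be adversarial.

### 2.2 Residual Finite Automata

For an NFA, $\delta(S,w)$ is the set of states reached from $S$ by reading $w$, and $L_S$ is the language accepted from $S$. We identify a state with its singleton. The set $S$ is *universal* if $L_S=\Sigma^*$. For $w=w_1\cdots w_\tau$, let $w_{\le i}=w_1\cdots w_i$ and $w_{>i}=w_{i+1}\cdots w_\tau$.

The *residual languages* of $L$ are the sets $u^{-1}L=\{v\mid uv\in L\}$, and $u$ is an *access string* of $u^{-1}L$. Their number $|\mathit{Res}(L)|$ is the size of the minimum DFA. A residual language is *prime* if it is not the union of the residual languages strictly contained in it. We write $\mathit{Prm}(L)$ for the set of primes.

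The *canonical RFA* has state set $\mathit{Prm}(L)$. A prime $P$ is initial if $P\subseteq L$ and final if it contains the empty string. There is an $a$-transition from $P$ to $P'$ if $P'\subseteq a^{-1}P$. This automaton accepts $L$ [10].

### 2.3 Random Automata

Fix $\sigma=|\Sigma|\ge2$, $r>0$ and $0<f\le1$. The random NFA has states $1,\dots,N$ and initial state $1$. Each triple $(p,a,p')$ is a transition with probability $r/N$, and each state is final with probability $f$, all independently. Its language is $L$. A set of states is *reachable* if it equals $\delta(1,u)$ for some $u$.

Constants may depend on $\sigma,r,f$. "With high probability" (w.h.p.) means with probability tending to $1$. "W.h.p. a rich automaton has property P" means that the probability of being rich and lacking P tends to $0$. We put
$$\lambda=\lceil(\log\log N)^2\rceil,\qquad M=(\lambda+1)\log^2N,\qquad s=\lceil\exp\sqrt{\log N}\,\rceil .$$

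In the *ideal tree*, every node independently has $\mathrm{Poisson}(r)$ children for each letter and is final with probability $f$. Along a fixed string, the generation sizes $Z_0=1,Z_1,\dots$ form a Galton–Watson process. We use the following standard facts [4].

- Let $\theta(\mu)$ be the survival probability for $\mathrm{Poisson}(\mu)$ offspring. Then $\xi=1-\theta(r)$, and $\mu(1-\theta(\mu))<1$ for $\mu>1$.
- A process with offspring mean $\mu>1$ and finite variance has $i$th generation of order $\mu^i$, almost surely on survival.
- For $r=1$ we have $\mathbb E Z_i^2=1+i$ and $\Pr[Z_i>0]\sim2/i$. Conditioned on $Z_i>0$, the ratio $Z_i/i$ tends to an exponential distribution.

Let $\pi_\ell=\Pr[Z_\ell=1]$. Differentiating the iterated generating function at $0$ gives $\pi_\ell=\prod_{i=1}^{\ell}r\Pr[Z_i=0]$. Hence $\pi_\ell^{1/\ell}\to\gamma$.

We reveal the automaton gradually and call the states met so far *touched*. The *cone* of $p$ along a set $W$ of strings consists of the walks from $p$ labeled by prefixes of strings in $W$. It is *fresh* if it is a tree containing no previously touched state other than $p$.

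**Lemma 1.** *Suppose that at most $T$ states are touched, every revealed triple has a touched source, and none has source $p$. Let $\mathcal T$ be a set of trees with at most $S$ nodes, where $S(S+T)=o(N)$. The probability that the cone of $p$ along $W$ is fresh and lies in $\mathcal T$ is $1+O(S(S+T)/N)$ times the corresponding probability in the ideal tree.*

*Proof.* Reveal one state–letter pair at a time. If $T'\le T+S$ states are touched, the pair has exactly $k$ successors, all untouched, with probability
$$\binom{N-T'}{k}\Big(\frac rN\Big)^k\Big(1-\frac rN\Big)^{N-k}=\frac{r^k\exp(-r)}{k!}\Big(1+O\Big(\frac{(k+1)(S+T)}N\Big)\Big).$$
Multiply over the at most $\sigma S$ pairs. ∎

The same proof applies if one known transition out of $p$ is ignored. When we *explore* a cone, we stop on meeting a touched state or exceeding the size limit, which is $s$ unless stated otherwise. An ideal tree of depth $O(\lambda)$ exceeds this limit with probability $o(1)$.

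**Lemma 2.** *Let $h=\lfloor\log N/(2\log(2\sigma r+2))\rfloor$. W.h.p. all degrees are at most $\log N$, and no connected subgraph with at most $h$ transitions has more transitions than states.*

*Proof.* The first claim is a binomial tail bound. A subgraph violating the second contains, ignoring directions, a path on $v\le h$ states with one extra transition from each end to a state of the path. The expected number of these is at most $\sum_{v\le h}N^vv^2(2\sigma r/N)^{v+1}=o(1)$. ∎

A walk of at most $h$ steps then consists of a simple path, some steps around a single cycle, and a simple path through new states. Any of these parts may be empty. We call a walk *admissible* if all its subwalks of at most $h$ steps have this form.

Suppose that $\alpha>1$, that is, $\sigma\gamma>1$. Fix $b$ with $\sigma^b\pi_b>1$. In the ideal tree, consider the strings along which the population is exactly $1$ at every multiple of $b$. They form a supercritical Galton–Watson process, which we call the *singleton process*.

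Let $D$ be the largest multiple of $b$ with $(\sigma\max(r,1))^D\le N^{0.1}$. Fix $0<\kappa<0.1$ with $N^\kappa=o((\sigma^b\pi_b)^{D/b})$. Let $B$ be the cone of state $1$ along $\Sigma^D$. The automaton is *rich* if $B$ is a tree with at most $N^{0.2}$ states and $\delta(1,u)$ is a singleton for at least $N^\kappa$ strings $u\in\Sigma^D$. The states in these singletons are the *seeds*. Revealing $B$ reveals no triple out of a seed.

**Lemma 3.** *Let $\alpha>1$. The probability of being rich is bounded away from zero for large $N$. If $r\le1$, it tends to $\theta(\sigma r)$, and w.h.p. an automaton that is not rich has at most $\log\log N$ reachable states.*

*Proof.* By Lemma 1 with $S=N^{0.2}$, we may replace $B$ by the ideal tree. Survival of the singleton process gives the first claim.

Let $r\le1$. Take any string with positive population and extend it by a fixed letter repeatedly. The population almost surely enters $\{0,1\}$. From size $k\ge1$, the probability of moving to $1$ is $rk$ times that of moving to $0$. So it visits $1$ with probability at least $r/(1+r)$. With constant probability it then stays at $1$ until the next multiple of $b$ and starts a surviving singleton process.

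Thus, whenever the tree is alive at some depth, such a process appears with conditional probability bounded below. By Lévy's zero–one law, it appears almost surely when the whole tree is infinite. That event has probability $\theta(\sigma r)$, and otherwise the tree is finite. ∎

## 3 Learning Algorithm for Random Automata

The algorithm does not search for primes. It takes all short strings as states and deletes wrong transitions. Deleting a rule blamed for a negative counterexample is an old technique [2], and the counterexample analysis is a simple form of that in [8].

Call an initial state $u$ *valid* if $u^{-1}L\subseteq L$. Call a transition $(u,a,u')$ *valid* if $u'^{-1}L\subseteq(ua)^{-1}L$.

**Algorithm 1.** For $d=0,1,2,\dots$, do the following.

1. Let $U=\Sigma^{\le d}$. Let $\mathcal H$ have state set $U$, all states initial, all possible transitions, and final states $U\cap L$.
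2. Ask an EQ on $\mathcal H$. While the answer is a string outside $L$, delete an invalid initial designation or transition on an accepting run for it, and ask again.
3. If the answer is a string in $L$, go to the next $d$.
4. If the answer is "yes", delete all remaining invalid items and ask another EQ. If it succeeds, output the canonical RFA. Otherwise go to the next $d$.

For Step 2, let $u_0,\dots,u_\tau$ be an accepting run on $w\notin L$. We have $u_\tau\in L$. If $u_0w\in L$, then $u_0$ is an invalid initial state. Otherwise MQs find an $i$ with $u_iw_{>i}\notin L$ and $u_{i+1}w_{>i+1}\in L$. The transition $(u_i,w_{i+1},u_{i+1})$ is then invalid.

In Step 4 we hold an NFA for $L$, and hence one for any given union of residual languages. For an NFA $A$ and a string $x$, one EQ on $(L\setminus x\Sigma^*)\cup xL(A)$ decides whether $x^{-1}L=L(A)$. This lets us test inclusions between residual languages, and whether one is the union of others.

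## 4 Correctness and Termination

**Theorem 1.** *If every prime of a regular language $L$ has an access string of length at most $d_*$, Algorithm 1 outputs the canonical RFA of $L$ in time polynomial in $\sigma^{d_*}$ and $m$.*

*Proof.* Each round makes at most $\sigma|U|^2+|U|$ deletions and never deletes a valid item. For $d=d_*$, the valid items include a copy of the canonical RFA, so no counterexample lies in $L$. When only valid items remain, each state $u$ accepts a subset of $u^{-1}L$, so no counterexample lies outside $L$. Hence the algorithm stops by round $d_*$.

Suppose that an automaton with only valid items accepts $L$. Then every $x^{-1}L$ is the union of the languages $u^{-1}L$ over the states $u$ reached by $x$. So $U$ represents all primes whenever the algorithm stops, and the tests above construct the canonical RFA. ∎

It remains to show that a random target has either a small DFA or short access strings for its primes.

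### 4.1 Counting Walks

**Lemma 4.** *Let $r>1$. W.h.p. every set $\delta(p,z)$ with $|z|=\lambda$ and more than $M$ elements is universal.*

*Proof.* Call $(p,z)$ a *burst* if $|z|\le\lambda$ and $\delta(p,z)$ has at least $\log^2N$ states not reached from $p$ by a proper prefix of $z$. If $|\delta(p,z)|>M$, then some prefix of $z$ gives a burst.

Fix $p$, $z$ and $y\in\Sigma^\lambda$, and reveal the cone of $p$ along $z$. By the degree bound we may disregard cones with more than $s$ states. If $(p,z)$ is a burst, explore along $y$ from $\lceil\log^2N\rceil$ of its new states in turn.

In the ideal tree, with probability bounded below, every generation contains a final node and $Z_\lambda\ge\log^2N$. So by Lemma 1, except with probability $\exp(-\Omega(\log^2N))$, some $p'\in\delta(p,z)$ accepts all prefixes of $y$ and makes $(p',y)$ a burst. Take a union bound over the $N^{1+o(1)}$ choices of $p,z,y$. By induction on blocks of length $\lambda$, the set reached by any burst is universal. So are its successors. ∎

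A walk $p_0,\dots,p_\tau$ labeled $w$ is *thin* if $r\le1$, or if $|\delta(p_i,w_{i+1}\cdots w_{i+\lambda})|\le M$ for all $i\le\tau-\lambda$. By Lemma 4, if $\delta(T,w)$ is not universal, then every walk from $T$ labeled $w$ is thin.

Consider $J$ admissible walks of the same length $\tau$. Their *pattern* is obtained by forgetting state names and letters, while remembering which states and which transitions coincide. If it has $v$ vertices and $e$ edges, let
$$x=e-v+J.$$
When the walks are traced one after another, $x$ counts the new edges that end at an old vertex and the walks that start at an old vertex.

**Lemma 5.** *For fixed $J$ and $\tau=O(\log N)$, there are at most $(\log N)^{O(x+1)}$ patterns with a given $x$. In each, at most $2x$ edges leave vertices of out-degree greater than one.*

*Proof.* There are at most $J$ sinks, so $\sum_p\max(\mathrm{outdeg}(p)-1,0)\le x$. This gives the second claim. It also shows that there are at most $2^x$ paths with distinct edge sources, for a given start and length.

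List the edges in order of first traversal. All but $O(x+J)$ of them lead from the most recently found vertex to a new one. Recording the exceptions and the starting vertices determines the graph, with $(\log N)^{O(x+1)}$ possibilities.

Now cut the walks into $O(1)$ pieces of at most $h$ steps. By admissibility, a piece is determined by its start, two paths of the above kind, and their lengths. This gives at most $(h+1)^24^x$ choices per piece. ∎

Fix state names and letters for a pattern. Its transitions are present with probability $(r/N)^e$. Condition on this event and regard all its states as touched.

Call an edge *testable* if it is the only pattern edge out of its source and some walk traverses it from a position $i\le\tau-\lambda$. All but $2x+J\lambda$ edges are testable. The *side test* of such an edge explores the cone of $p_i$ along $w_{i+1}\cdots w_{i+\lambda}$, ignoring the edge itself. We use the first such traversal. The outcome is *dead* if the cone is fresh and its last level is empty. It is *large* if $r>1$, the cone is fresh, and its last level has more than $M$ states.

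By Lemma 1, given the earlier tests, these outcomes have probabilities $\xi+o(1)$ and $1-\xi+o(1)$. Any other outcome has probability $o(1)$. Thin walks have no large test, so
$$\Pr[\text{the walks are present and thin}]\le N^{-e}(\gamma+o(1))^e\exp(O(x+\lambda)).\tag{1}$$

### 4.2 The Number of Residual Languages

**Theorem 2.** *If $r\ne1$, then w.h.p. $|\mathit{Res}(L)|\le N^{\lfloor\alpha\rfloor+o(1)}$.*

*Proof.* Let $j=\lfloor\alpha\rfloor$ and $J=j+1$. Fix $\beta$ with $\sigma^{1/J}\gamma<\beta<1$. It suffices to count the reachable sets that are neither empty nor universal.

A *bundle* consists of $J$ thin walks with the same label that occupy distinct states at every time $i\ge1$. In its pattern, edges used at the same time carry the same letter. Each class of the equivalence relation so generated has at least $J$ edges, so there are at most $\sigma^{e/J}$ labelings. By (1), the expected number of bundles with a given pattern is at most
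$$N^{J-x}\beta^e\exp(O(x+\lambda)).\tag{2}$$
Choose $t=O(\log N)$ with $\beta^t\le N^{-J-1}$.

First let $j\ge1$. For a set $S$ to be counted, choose $(T,w)$ with $|T|\le j$ and $\delta(T,w)=S$ so that $\tau=|w|$ is minimum. There are $O(N^j)$ sets with $\tau=0$.

If $\tau\ge1$, consider the layered graph with layers $\delta(T,w_{\le i})$ for $1\le i\le\tau$. It has $J$ vertex-disjoint paths from the first layer to the last. Otherwise Menger's theorem gives a separator of at most $j$ vertices. Choosing an ancestor in the first layer for each of them gives a set $T'$ with $|T'|\le j$ and $\delta(T',w_{>1})=S$, contrary to minimality. Extending the paths back to $T$ gives a bundle in which two walks have the same start.

W.h.p. no such bundle has length $t$. By (2) and Lemma 5, the patterns with $e\ge t$ contribute $o(1)$ to the expected number. If $e<t$, every walk contains a directed cycle, so every component has at least as many edges as vertices.

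Moreover, the union of the two walks with a common start has more edges than vertices. If not, it has a unique cycle, both walks traverse that cycle, and all other edges are bridges. But the first edges of the two walks differ, so one of them is a bridge leading away from the cycle, which is impossible. Hence $x\ge J+1$, and these patterns also contribute $o(1)$.

Thus $\tau<t$. If the bundle has $k\le j$ distinct starts, then $x\ge J-k$, and there are at most $(N+1)^{j-k}$ choices for the rest of $T$. The expected number of possible pairs $(T,w)$ is therefore at most
$$\sum_{k\le j}\ \sum_{x\ge J-k}N^{j-k+J-x}(\log N)^{O(x+1)}\exp(O(\lambda))=N^{j+o(1)}.$$
Markov's inequality finishes this case.

If $j=0$, every set to be counted is determined by a thin walk from state $1$. Fixing the start divides (2) by $N$. A walk of length $t$ has $e=t$ or $x\ge1$, so w.h.p. there is none. The expected number of shorter ones is $N^{o(1)}$. ∎

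### 4.3 The Number of Prime Residual Languages

Assume $\alpha>1$, and let $\theta=\theta(\sigma\gamma)$. Since $\sigma\gamma(1-\theta)<1$, we can fix $\rho$ with
$$1-\theta<\rho<\frac1{\sigma\gamma}.$$
Let $\ell$ be a sufficiently large constant and $t_1$ a sufficiently large multiple of $\log N$. Call a pair $(p,w)$ *accessible* if
$$\delta(1,uw_{\le\ell})=\delta(p,w_{\le\ell})\quad\text{for some }u\text{ with }|u|\le t_1,$$
where $w_{\le\ell}=w$ if $|w|<\ell$. In that case $\delta(p,w)=\delta(1,uw)$ is reachable.

A walk $p_0,\dots,p_\tau$ labeled $w$ is *blocked* if it is thin and no pair $(p_i,w_{>i})$ with $1\le i\le\tau-\ell$ is accessible.

**Lemma 6.** *Condition on the presence of a given walk with $v$ states and length $O(\log N)$, and on everything revealed by its side tests. The probability that the automaton is rich and the walk is blocked is at most $\rho^{\,v-\ell-1}+\exp(-N^{\Omega(1)})$.*

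*Proof.* Reveal $B$, stopping if the automaton is not rich. Otherwise $O(N^{0.2})$ states are touched, and at least $N^\kappa/2$ seeds have no revealed outgoing triple.

For each distinct state among $p_1,\dots,p_{\tau-\ell}$, choose one of its positions $i$ and grow a tree backwards from $p_i$. Each node $y$ carries a string $\omega(y)$, starting with $\omega(p_i)=w_{i+1}\cdots w_{i+\ell}$.

To process $y$, reveal all triples $(y',a,y)$ with $y'$ untouched. For each transition found, explore the cone of $y'$ along $a\,\omega(y)_{\le\ell}$, ignoring that transition. If the cone is fresh and its last level is empty, make $y'$ a child of $y$ and put $\omega(y')=a\,\omega(y)$. By induction, every node satisfies
$$\delta(y,\omega(y))=\delta(p_i,\omega(p_i)).\tag{3}$$
Abandon the processing of a node if it touches $\log N$ new states. Grow the tree breadth first to depth at most $t_1-D-1$. Stop and declare *success* when it has $N^{1-\kappa/2}$ nodes.

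Throughout, only $o(N)$ states are touched. No triple between untouched states has been revealed, nor any triple from an untouched state to the node about to be processed. So, given the past, the number of children is within total variation distance $o(1)$ of a Poisson variable with mean $\sigma r\Pr[Z_{\ell+1}=0]$.

This mean tends to $\sigma\gamma$ as $\ell\to\infty$. For large $\ell$ and $N$, the tree therefore dominates a fixed Galton–Watson tree with bounded offspring and survival probability greater than $1-\rho$. That tree grows exponentially on survival. Hence, for a suitable $t_1$, each attempt fails with conditional probability at most $\rho$. There are at least $v-\ell-1$ attempts.

Suppose one succeeds. Fix a letter $a$ and reveal the $a$-successors of the $N^\kappa/2$ seeds. The backward explorations have revealed none of these triples, because the seeds were already touched. Independently, each seed has exactly one $a$-successor, lying in the successful tree, with probability $\Omega(N^{-\kappa/2})$. Except with probability $\exp(-\Omega(N^{\kappa/2}))$, some seed does. Then $(p_i,w_{>i})$ is accessible by (3). ∎

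**Theorem 3.** *Let $\alpha>1$. W.h.p. a rich automaton satisfies $|\mathit{Prm}(L)|\le N^{1+o(1)}$, and every prime has an access string of length $O(\log N)$, with the possible exception of $\Sigma^*$ when $r>1$.*

*Proof.* All expectations below are restricted to rich automata. Fix $\beta$ with $\sigma\gamma\rho<\beta<1$, and $t=O(\log N)$ with $t\ge h$ and $\beta^t\le N^{-2}$. By (1) and Lemma 6, the expected number of blocked walks with a given pattern is at most
$$N^{1-x}\beta^e\exp(O(x+\lambda)).\tag{4}$$
We omit the term $\exp(-N^{\Omega(1)})$ of Lemma 6, since it is multiplied only by $N^{O(1)}$ in total. Let $g=\sqrt{\log N}$. The following three statements hold w.h.p.

(i) *There are at most $N^{1+o(1)}$ blocked walks of length less than $t$.* This follows from (4), Lemma 5 and Markov's inequality.

(ii) *Every blocked walk of length $t$ has fewer than $g$ states.* For walks with at least $g$ states, the patterns with $x=0$ contribute $N^{1+o(1)}\beta^t$. Those with $x=1$ contribute $\beta^g\exp(O(\lambda))$. Those with $x\ge2$ contribute $N^{-1+o(1)}$. All three quantities tend to zero.

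(iii) Call a walk a *lasso* if it has length $\lfloor h/2\rfloor$, has fewer than $g$ states, and uses exactly one transition out of each of them. *All side tests of a blocked lasso are dead.* Indeed, there are $v$ lasso patterns with $v$ states. They have $e=v$, and all their edges are testable. The probability that no test is large and some test is not dead is $o(1)\,v(\xi+o(1))^{v-1}$. By Lemma 6, the expected number of exceptions is $o(1)\sum_v v^2\beta^v=o(1)$.

Call a reachable set $S$ *minimal at* $q\in S$ if no reachable proper subset of $S$ contains $q$. Every reachable set is a union of such sets. So every prime is $L_S$ for some $S$ that is minimal at some $q$. Fix such $S$ and $q$, and assume that $S$ is not universal if $r>1$.

Choose an accessible pair $(p,w)$ with $\delta(p,w)=S$ and $|w|$ minimum. One exists, since every pair $(1,w)$ is accessible. Take a walk $p=p_0,\dots,p_\tau=q$ labeled $w$. It is thin.

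The walk is also blocked. If $(p_i,w_{>i})$ were accessible for some $i\ge1$, then $\delta(p_i,w_{>i})$ would be a reachable subset of $S$ containing $q$. It would equal $S$, contrary to the choice of $w$.

Suppose $\tau\ge t$. By (ii) and admissibility, the first $\lfloor h/2\rfloor$ steps form a blocked lasso. Within the lasso, every visit to a state is followed by the same letters. So by (iii), every branch off the lasso dies within $\lambda$ steps.

Therefore, for $\lambda\le i\le h/2$, the set $\delta(p,w_{\le i})$ depends only on $p_{i-\lambda}$. Two times between $\ell+\lambda$ and $\ell+\lambda+\lceil g\rceil$ give the same set. Cutting out the letters between them preserves both $\delta(p,w)$ and accessibility, which contradicts the choice of $w$.

Hence $\tau<t$. The set $S$ is determined by one of the walks in (i), and it is reached by a string of length at most $t_1+t$. ∎

**Corollary 1.** *There is a learner, not given $N$, $r$ or $f$, with the following property. For all fixed $\sigma,r,f$, w.h.p. over the target and for every teacher, it outputs the canonical RFA in time polynomial in $N$ and $m$. The degree of the polynomial may depend on $\sigma$ and $r$.*

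*Proof.* Run Algorithm 1 and $\mathsf L^*$ in alternate steps. If $\mathsf L^*$ finishes first, convert its DFA to the canonical RFA by the tests of Step 4. For $r\ne1$, apply Theorem 2. For $r=1$, apply Theorems 1 and 3 to rich automata. By Lemma 3, the others w.h.p. have at most $\log N$ residual languages. ∎

## 5 Lower Bounds for Deterministic Automata

In this section we condition on a cone $B$ that makes the automaton rich, and we fix a letter $a$. Every set $\delta(p,w)$ with $p$ a seed is reachable.

We will reveal one cone $H$ and then a second cone. An *entry* is a transition of the second cone that is not in $H$ but ends at a state of $H$. If both cones are limited to $S$ states, then
$$\Pr[\text{at least }k\text{ entries}]\le(\sigma rS^2/N)^k.\tag{5}$$

### 5.1 Densities Other Than One

**Theorem 4.** *Let $r\neq1$, let $j$ be an integer with $1\le j<\alpha$, and let $\varepsilon>0$. W.h.p. a rich automaton satisfies $|\mathit{Res}(L)|\ge N^{j-\varepsilon}$.*

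*Proof.* We may assume $\varepsilon<\kappa$.

*Distinguishing states.* Let $d$ be the least multiple of $b$ with $d\ge\lambda$. Call a state $y$ *fertile* if its cone along $\Sigma^d$ is a tree and $\delta(y,z)$ is a singleton for at least $\log^2N$ strings $z\in\Sigma^d$. We claim that w.h.p. each language is accepted by only $N^{o(1)}$ fertile states. It suffices to show this without conditioning on $B$.

Reveal the final states, of which w.h.p. there are at least $fN/2$. For two states $y,y'$, reveal the cone of $y$ to depth $d+1$ and that of $y'$ to depth $d$. Suppose they are disjoint and $y'$ is fertile. For the strings $z$ witnessing fertility, the events $za\in L_{y'}$ are independent and have probabilities bounded away from $0$ and $1$. So $L_y=L_{y'}$ has probability $\exp(-\Omega(\log^2N))$.

By a union bound, equivalent fertile states are within undirected distance $2d+1$ of each other. The degree bound now gives the claim.

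*Candidates.* Since $\sigma\gamma^j>1$, we can fix a block length $c$ with $\mu=\sigma^c\pi_c^j>1$ and $\sigma^c\ge j$. Fix distinct strings $z_1,\dots,z_j\in\Sigma^c$. Take $k=\lceil N^{\varepsilon/2}\rceil$ seeds, and take $t$ with $\mu^t=\Theta(N^{j-\varepsilon})$.

A *candidate* $(p,w)$ consists of one of these seeds and a string $w$ of $t$ blocks. Its cone is taken along $aw\{z_1,\dots,z_j\}\Sigma^d$. The candidate is *good* if the following hold.

- Its cone is a tree with at most $s$ states and meets $B$ only in $p$.
- The set $\delta(p,a)$ has $j$ states, and each of them has exactly one descendant at the end of every block of $w$.
- The states of $\delta(p,aw)$ can be numbered $q_1,\dots,q_j$ so that $\delta(q_i,z_i)=\{y_i\}$ with $y_i$ fertile, and $\delta(q_{i'},z_i)=\emptyset$ for $i'\ne i$.

We call $(y_1,\dots,y_j)$ its *tuple*. In the ideal tree, the last two conditions have probability $\Theta(\pi_c^{jt})$. Given them, the expected size of the cone is $O(t)+\exp(O(\lambda))=o(s)$. By Lemma 1, the number $X$ of good candidates satisfies $\mathbb EX=\Theta(k\mu^t)$.

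*Overlaps.* Condition on the cone $H$ of a good candidate $(p,w)$. Put $\eta=\varepsilon/(4j)$ and $\zeta=N^{1-\eta}$. We claim that for every seed $p'$,
$$\mathbb E\sum_{w':\,(p',w')\text{ good}}\zeta^{\,\text{number of entries}}\le\mu^tN^{o(1)}.\tag{6}$$

For $y\in H$, let $W(y)=\sum_{i\ge0}\mu^{-i}n_i(y)$, where $n_i(y)$ counts the strings of $i$ blocks that label a path of $H$ from $y$. Since $n_i(y)\le j\sigma^d$, we have $W(y)\le N^{o(1)}$. For a set $C$ of $j$ states, let
$$\Psi(C)=1+\sigma^c\sum_{y\in C\cap H}W(y).$$
Reveal $(p',w')$ block by block, discarding it as soon as it cannot be good. Give a surviving prefix the weight $\Psi(C)\zeta^{\text{entries so far}}$, where $C$ is its current set of states. Consider the expected total weight of its one-block extensions, divided by the current power of $\zeta$.

- If $C\cap H=\emptyset$, the extensions with no new entry stay outside $H$. By Lemma 1 they contribute at most $\mu(1+N^{-1/2})$.
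- If $C\cap H\ne\emptyset$, an extension with no new entry can end in $H$ only along paths of $H$ from $C\cap H$. These extensions contribute at most $\sigma^c+\sigma^c\sum_{y\in C\cap H}\mu(W(y)-1)\le\mu\Psi(C)$.
- By (5), the extensions with new entries contribute at most $N^{o(1)}\sum_{i\ge1}(\zeta\sigma rs^2/N)^i=N^{-\eta+o(1)}$.

So each block multiplies the expected total weight by at most $\mu(1+N^{-\eta/2})$. By (5), the first letter and the part after $w'$ contribute a factor $N^{o(1)}$. This proves (6).

*Conclusion.* Given $H$, we bound the expected number of good candidates. Those with $p'\ne p$ and no entry contribute at most $(1+o(1))\mathbb EX$, by Lemma 1. By (6), those with $p'=p$ contribute at most $\mu^tN^{o(1)}$, and those with an entry at most $k\mu^tN^{o(1)}/\zeta$. Both quantities are $o(\mathbb EX)$. Chebyshev's inequality gives $X=(1+o(1))\mathbb EX$ w.h.p.

Suppose that a different good candidate has the same tuple as $(p,w)$. Its $j$ paths from $p'$ to $y_1,\dots,y_j$ are edge-disjoint. None lies entirely in $H$, since that would force $(p',w')=(p,w)$. So each contains an entry. By (6), the expected number of such candidates is at most
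$$k\mu^tN^{o(1)}\zeta^{-j}=N^{-\varepsilon/4+o(1)}.$$
Thus w.h.p. there are $\Omega(N^{j-\varepsilon/2})$ distinct tuples.

The residual language $P=L_{\delta(p,aw)}$ determines each $L_{y_i}=z_i^{-1}P$. By the first claim, it arises from only $N^{o(1)}$ tuples. The theorem follows. ∎

### 5.2 Density One

**Theorem 5.** *Let $r=1$. There is a constant $c>0$ such that w.h.p. a rich automaton satisfies $|\mathit{Res}(L)|\ge\exp(N^c)$.*

*Proof.* Put $K=\lfloor N^{\kappa/60}\rfloor$ and $t=K^3$, and use the size limit $S=t^8$. With $d=\lceil\log_\sigma t^2\rceil$, let $Y=\Sigma^da^{t^2-d}$. Thus $t^2\le|Y|\le\sigma t^2$. Fix $t^2$ seeds.

For one of these seeds $p$ and $u\in\Sigma^t$, call $(p,u)$ *good* if the following hold.

- The cone of $p$ along $uY$ is a tree with at most $S$ states and meets $B$ only in $p$.
- At least $2K$ states at depth $t-K$ have descendants at depth $t$.
- $\delta(p,uy)=\emptyset$ for at least half of the strings $y\in Y$.

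*Good pairs are frequent.* In the ideal tree, $Z_{t-K}\ge t$ with probability $\Omega(1/t)$. Each of these nodes survives $K$ further steps with probability $\Omega(1/K)$. So the second condition has probability $\Omega(1/t)$.

Each string $uy$ survives with probability $O(t^{-2})$, and the expected size of the cone is $O(t^4)$. By Markov's inequality, the other two conditions fail with probability $O(t^{-2})$. Hence the ideal probability of being good is some $P=\Omega(1/t)$.

Let $X$ be the sum, over the $t^2$ seeds, of the fraction of strings $u$ that are good. Lemma 1 gives $\mathbb EX=(1+o(1))t^2P\to\infty$. Two pairs with different seeds are both good with probability at most $(1+o(1))P^2+O(S^2/N)=(1+o(1))P^2$. So w.h.p. $X\ge1$, by Chebyshev's inequality.

Choose two pairs $(p,u)$ and $(p',u')$ uniformly and independently. Let $E$ be the event that both are good and $L_{\delta(p,u)}=L_{\delta(p',u')}$. For any automaton with $X\ge1$, the Cauchy–Schwarz inequality gives
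$$\Pr[E\mid\text{the automaton}]\ge\frac1{t^4\,|\mathit{Res}(L)|}.\tag{7}$$
We show that $\Pr[E]\le\exp(-\Omega(K))$. The theorem then follows from (7) and Markov's inequality.

*The two sets differ in many states.* Reveal the cone $H$ of $(p',u')$, and assume this pair is good. Let $Y_0$ consist of the $y\in Y$ with $\delta(p',u'y)=\emptyset$. Next reveal the cone of $p$ along $u$, stopping if $(p,u)$ cannot be good.

By (5), there are fewer than $K$ entries except with probability $\exp(-\Omega(K))$. The tree $H$ has at most $S$ paths of length $K$. So the last $K$ letters of $u$ label one of them with probability at most $S\sigma^{-K}$.

Outside these two events, any state at depth $t$ that lies in $H$ has an entry among the last $K$ transitions leading to it. Each such entry lies below just one state of depth $t-K$. Hence at least $K$ states of $\delta(p,u)$ are outside $H$. No triple out of them has been revealed.

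*These states distinguish the languages.* In an ideal tree, let $R$ count the pairs consisting of a string $y\in Y_0$ and a final node reached by $y$. Then $\mathbb ER=f|Y_0|$. Writing $\mathrm{lcp}$ for the length of the longest common prefix, we have
$$\mathbb ER^2\le\sum_{y\in Y_0}\sum_{y'\in Y}\big(1+\mathrm{lcp}(y,y')\big)\le|Y_0|\,(2|Y|+t^2)\le3|Y_0||Y|.$$
Since $|Y_0|\ge|Y|/2$, it follows that $\Pr[R>0]\ge f^2/6$.

Explore along $Y_0$ from the $K$ states in turn. No final state has been revealed before these explorations. By Lemma 1, each of the $K$ states accepts a string of $Y_0$ with conditional probability at least $f^2/7$. If one does, the two languages differ. So they are equal with probability at most $(1-f^2/7)^K$. ∎

## 6 Analyses and Discussions

Table 1 gives the results for two letters. The exponent of the minimum DFA is a step function of the density. It grows like $\log\sigma/|r-1|$ as $r$ approaches $1$ from either side.

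**Table 1.** Numbers of states for $\sigma=2$, w.h.p. All rows but the first concern rich automata. Irrational endpoints are rounded.

| Density $r$ | Minimum DFA | Canonical RFA (upper bound) |
|---|---|---|
| $(0,0.5)$ or $(1.756,\infty)$ | $N^{o(1)}$ | $N^{o(1)}$ |
| $(0.5,0.707)$ or $(1.364,1.756)$ | $N^{1+o(1)}$ | $N^{1+o(1)}$ |
| $(0.707,0.794)$ or $(1.239,1.364)$ | $N^{2+o(1)}$ | $N^{1+o(1)}$ |
| $(0.794,0.841)$ or $(1.178,1.239)$ | $N^{3+o(1)}$ | $N^{1+o(1)}$ |
| $\vdots$ | $\vdots$ | $\vdots$ |
| $1$ | $\exp(N^{\Omega(1)})$ | $N^{1+o(1)}$ |

At $r=1$, a two-letter automaton is rich with probability tending to $\theta(2)\approx0.797$. On almost all of these targets, every learner that outputs a DFA needs time $\exp(N^{\Omega(1)})$, whereas Algorithm 1 runs in polynomial time. At the customary density $1.25$, the minimum DFA has at most $N^{2+o(1)}$ states. In our model, that density is therefore not the asymptotically hard one.

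The benchmark of Chubachi et al. [8] gives each state two transitions, and the corresponding two-letter automaton has density exactly one. Our theorems do not cover their generator, which uses interval predicates and many initial states. We also do not bound the running time of $\mathsf{NL}^*$ at $r=1$.

Two quantities remain undetermined. For integer $\alpha\ge2$, we only place the DFA exponent between $\alpha-1$ and $\alpha$. We have also made no attempt to find the best constant $c$ in Theorem 5.
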